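# Sharp Limits of Risk Estimation via Regression in the Black–Scholes Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

With $k$ inner samples, the regression method of Broadie, Du and Moallemi has mean squared error (MSE) close to $k^{-1}$, until it reaches a bias floor set by the basis functions. We determine what is gained by letting the basis grow with $k$. We work in the Black–Scholes model with a fixed number of assets, risk horizon $\tau$, and European payoffs of maturity $T$ that grow at most exponentially in the log-prices. Scenarios are independent real-world draws, with equally many inner samples in each.

Polynomials in the asset prices cannot remove the floor for a bounded nonconstant loss, whatever their degree and coefficients. Here error is measured by the expected excess loss at the worst threshold. For ordinary least squares on polynomials in the log-prices, we find the exact convergence exponent of this error, conditional on the scenarios. The rate $k^{-1+o(1)}$ is attainable for all payoffs if and only if $\tau/T\le 0.679\ldots$, and one digital option is a counterexample above that value. Finally, we find the minimax exponent for expected shortfall at tail probability $k^{-\beta}$, over all estimators that see only scenarios and simulated cashflows. Uniformly consistent estimation is possible below, and impossible above, the value $\beta=\sqrt{(T/\tau)^2-1}\,/\operatorname{arccosh}(T/\tau)>1$. Regression on damped polynomials attains the minimax exponent.

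## 1. Introduction

Measuring the risk of a derivatives portfolio requires its value in many future scenarios, and each value may need a simulation of its own. Broadie, Du and Moallemi (2011), henceforth BDM, reduce this cost by pooling the scenarios. They draw one inner sample per scenario, regress the results on a fixed basis, and report the risk of the fitted function. For Lipschitz risk measures, their Corollary 2 bounds the MSE by $O(k^{-1+\delta})$ plus a multiple of the squared model error. The second term does not decrease with $k$.

The obvious remedy is to enlarge the basis. BDM suggest polynomials as a default, and their experiments improve greatly between degrees two and five. European option values are entire functions of the Gaussian risk factors, so one might expect a slowly growing degree to remove the floor at almost no cost. However, the fitted function is integrated over the whole scenario distribution, including regions that contain no data. The method therefore extrapolates. We find exactly when this harms polynomial regression, and how much any method can gain from it.

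All results are for the model of Section 2, with a fixed number of assets and independent real-world scenarios. Our contributions are as follows.

1. *Polynomials in the prices have a floor at every degree.*

   If the loss is bounded and nonconstant, its expected excess loss curve is at positive uniform distance from the curves of all such polynomials. This holds however the coefficients are chosen.

2. *Polynomials in the log-prices have a sharp horizon threshold.*

   Least squares of degree about $1.796\ln k$ has conditional MSE at most $k^{-\gamma+o(1)}$ for Lipschitz risk measures, with an explicit $\gamma$. We have $\gamma=1$ exactly when $\tau/T\le0.679\ldots$. For larger ratios, no deterministic choice of degree and sample allocation improves $\gamma$ for a digital option, when the error is taken at the worst threshold.

3. *We determine how far into the tail any estimator can see.*

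   For estimators that use only scenarios and cashflows, with equal inner sample sizes, we obtain the minimax exponent for expected shortfall in closed form. Regression with a suitable basis attains it. This regression remains consistent at some tail probabilities that are a power of $k$ smaller than $1/k$.

### 1.1. Literature Review

Standard nested simulation has MSE of order $k^{-2/3}$ (Gordy and Juneja, 2010). Multilevel methods come within logarithms of $k^{-1}$ by using unequal inner sample sizes (Giles and Haji-Ali, 2019). Wang et al. (2024) and Liu et al. (2023) prove upper bounds for kernel and sieve regression under smoothness assumptions. These works treat fixed risk levels.

The closest work on growing degree is Glasserman and Yu (2004). They show that $n$ paths support a degree of order $\ln n$ for Brownian motion, and of order $\sqrt{\ln n}$ for geometric Brownian motion. They use the exact Gram matrix, and measure coefficient error over a worst-case polynomial target that changes with $n$. We treat ordinary least squares, the error in the risk itself, and one fixed option, and we obtain the best convergence exponent.

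It is known that polynomials are not dense in $L^2$ of a lognormal law (Ernst et al., 2012). This does not settle the risk question, because a poor approximation to the loss could still have the right distribution. Theorem 1 excludes that possibility. Its proof uses the classical idea of M. Riesz that, in an indeterminate moment problem, limits of polynomials are entire functions (Akhiezer, 1965).

Ha and Bauer (2022) propose singular functions of the valuation operator as a regression basis. Our damped basis is of this kind, and consists of the Gaussian kernel eigenfunctions of Zhu et al. (1998). Our stability argument for it follows Cohen et al. (2013). Demanet and Townsend (2019) and Batenkov et al. (2019) study optimal extrapolation of analytic functions from prescribed points with bounded perturbations. To our knowledge, the tail exponent for random Gaussian scenarios is new. Our polynomial estimates use standard ideas of weighted potential theory (Saff and Totik, 1997), and Lemma 1 is in the spirit of Walsh's theory of maximal convergence.

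## 2. Problem Formulation

There are $Q$ assets following geometric Brownian motions with nonsingular covariance. After an affine change of coordinates, the log-prices at time $\tau$ form a standard Gaussian vector $\omega\in\mathbb R^Q$. The log-prices at time $T$ in the inner simulation are an invertible affine function of
$$a\omega+\zeta,\qquad a=\sqrt{\tau/(T-\tau)},$$
where $\zeta$ is an independent standard Gaussian vector. A European portfolio is described by its discounted cashflow $g$, signed as a loss. Its loss at the horizon is
$$L(x)=L_g(x)=\mathbb E\,g(ax+\zeta).$$

**Assumption A.** For a fixed $\Lambda\ge0$, the payoff lies in the class $\mathcal G_\Lambda$ of measurable functions with $|g(z)|\le e^{\Lambda|z|}$.

Up to scaling, this covers calls, puts, digitals, baskets and exchange options.

We draw independent scenarios $\vec\omega=(\omega^{(1)},\dots,\omega^{(n)})$ and $m$ independent cashflows $g(a\omega^{(i)}+\zeta^{(i,l)})$ in each, with $mn\le k$. An estimator knows the model and sees the scenarios and cashflows. As in BDM, it does not use the formula for $g$ or the inner variables $\zeta^{(i,l)}$.

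Write $\varphi$ and $N$ for the standard normal density and distribution function. Write $\|\cdot\|_\ell$ for the $L^\ell$ norm under the law of $\omega$. For a proxy $P$ of the loss, the error in expected excess loss at the worst threshold is
$$\Delta(P)=\sup_{c\in\mathbb R}\big|\mathbb E(P(\omega)-c)^+-\mathbb E(L(\omega)-c)^+\big|.$$
Here $P$ is held fixed and $\omega$ is a fresh scenario. The norm $\|P-L\|_1$ bounds both $\Delta(P)$ and the error in $\mathbb Ef(L)$ for every 1-Lipschitz $f$. Expected shortfall at tail probability $q$ is
$$\mathrm{ES}_q(L)=\min_c\{c+q^{-1}\mathbb E(L(\omega)-c)^+\}.$$

## 3. The Regression Algorithm

Given a linear space of functions, the method averages the cashflows in each scenario and fits these averages by ordinary least squares. It then reports the risk of the fit $\hat P$. We consider three spaces:

* polynomials in the prices at time $\tau$;
* polynomials in the risk factors $\omega$, of total degree at most $p$;
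* damped polynomials $G(\omega)\exp\{-(\coth\theta-1)|\omega|^2/4\}$, where $G$ has total degree at most $p$ and $\theta>0$ is defined by
$$\cosh2\theta=T/\tau.$$

For the third space only, we add a safeguard. If the empirical Gram matrix of an orthonormal basis has an eigenvalue below $1/2$, we set $\hat P=0$.

## 4. Analysis

Throughout, $Q$, $\Lambda$ and $\tau/T\in(0,1)$ are fixed and $k\to\infty$. Proofs are in Appendix A.

### 4.1. Polynomials in the Prices

The first result does not need European payoffs.

**Theorem 1.** *Suppose that $L(\omega)$ is bounded and not almost surely constant. Then $\inf_P\Delta(P)>0$, where the infimum is over all polynomials of all degrees in the $Q$ prices.*

No weighting, regularization or choice of fitting scenarios can remove this floor. The theorem applies, for instance, to the portfolio of barrier puts in Section 5.2 of BDM. It is qualitative, and the floor may be very small at short horizons.

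### 4.2. Polynomials in the Risk Factors

For $t\ge1$, define
$$A(t)=\tfrac14(t\ln t-t-1),$$
$$B(t,\sigma)=\tfrac14\big[2a^2(\cosh\sigma-1)-1+e^{-\sigma}-t\sigma\big],\qquad B(t)=\min_\sigma B(t,\sigma).$$
The function $B(t,\cdot)$ is strictly convex, vanishes at zero and has negative slope there. Hence its minimizer $\sigma_t$ is positive, $B(t)<0$, and $B'(t)=-\sigma_t/4<0$.

Let $t_*=3.5911\ldots$ be the root of $A$, and put
$$\gamma=\min\{1,-2B(t_*)\}.$$
Substituting $s=e^\sigma$ shows that $\gamma=1$ exactly when
$$a^2\le a_*^2:=\max_{s>1}\frac{t_*s\ln s-s-1}{(s-1)^2}=2.118\ldots\tag{1}$$
Equivalently, $\tau/T\le\varrho_*:=a_*^2/(1+a_*^2)=0.679\ldots$

**Theorem 2.** *Suppose that Assumption A holds. Take $m=1$, $n=k$, and polynomials in $\omega$ of degree at most $p=\lfloor\frac12t_*\ln k\rfloor$. For every $\delta>0$, with probability tending to one,*
$$\mathbb E\big[\|\hat P-L\|_1^2\,\big|\,\vec\omega\big]\le k^{-\gamma+\delta}.$$

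The degree does not depend on the portfolio, the number of assets or the horizon. When $\tau/T\le\varrho_*$, we obtain the exponent of BDM with no floor. When $\tau/T>\varrho_*$, the slower rate cannot be improved.

**Theorem 3.** *Let $Q=1$, $g(z)=\mathbb 1\{z>0\}$ and $\tau/T>\varrho_*$. Let $m,n,p$ be any deterministic functions of $k$ with $mn\le k$ and $p<n$, and regress on polynomials in $\omega$ of degree at most $p$. For every $\delta>0$, with probability tending to one,*
$$\mathbb E\big[\Delta(\hat P)^2\,\big|\,\vec\omega\big]\ge k^{-\gamma-\delta}.$$

The unconditional MSE is therefore also at least $k^{-\gamma-o(1)}$.

To interpret these results, take $p\approx\frac12t\ln n$. The approximation error on the sampled region is then $n^{B(t)}$. Outside that region, the polynomial's growth competes with the Gaussian density, and the resulting contribution is $n^{A(t)}$ times the error inside. Extrapolation is harmless up to $t_*$. Above the horizon threshold, any further increase in degree loses more outside than it gains inside.

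Theorem 3 concerns the unmodified least squares fit. For bounded payoffs, clipping the fit to the known range restores the rate $k^{-1+o(1)}$ at a suitable degree (Györfi et al., 2002, Theorem 11.3). The next result applies to all such modifications.

### 4.3. Arbitrary Estimators

Define the minimax error
$$\mathcal R_k(\beta)=\inf_{mn\le k}\ \inf_{\hat\alpha}\ \sup_{g\in\mathcal G_\Lambda}\mathbb E\big[(\hat\alpha-\mathrm{ES}_{k^{-\beta}}(L_g))^2\big],$$
where $\hat\alpha$ ranges over all estimators of Section 2. Let
$$\beta_0=\frac{\tanh\theta}{\theta}<1<\beta_1=\frac{\sinh2\theta}{2\theta},$$
and
$$\mathcal E(\beta)=\begin{cases}1-\beta,&0<\beta\le\beta_0,\\[4pt] 1-\beta+\dfrac{\sinh2s-2s}{2\theta},&\beta=\beta_0\cosh^2s,\quad 0<s\le\theta.\end{cases}$$
This function decreases strictly and vanishes at $\beta_1$.

**Theorem 4.**

*(a) For $0<\beta\le\beta_1$, we have $\mathcal R_k(\beta)=k^{-\mathcal E(\beta)+o(1)}$. The rate is attained by $\mathrm{ES}_{k^{-\beta}}(\hat P)$, where $\hat P$ is the damped regression with $m=1$, $n=k$ and $p=\lceil\ln k/(2\theta)\rceil$. The same fit satisfies $\mathbb E\|\hat P-L\|_2^2\le k^{-1+o(1)}$ uniformly on $\mathcal G_\Lambda$.*

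*(b) For $\beta>\beta_1$, we have $\liminf_k\mathcal R_k(\beta)\ge1$.*

About $k^{1-\beta}$ scenarios fall in a tail of probability $k^{-\beta}$. For $\beta\le\beta_0$, this count determines the optimal exponent. For $\beta_0<\beta<\beta_1$, information from the other scenarios improves the error by a power of $k$. For $1<\beta<\beta_1$, regression is consistent although, with high probability, no scenario falls in the tail. Beyond $\beta_1$, and for payoffs bounded by one, no estimator is asymptotically better in the worst case than reporting zero.

## 5. Numerical Results

Table 1 evaluates the formulas of Section 4. It involves no simulation.

| $\tau/T$ | $\gamma$ | $\beta_0$ | $\beta_1$ | $\mathcal E(1)$ |
|---|---|---|---|---|
| 0.004 | 1 | 0.321 | 40.2 | 0.451 |
| 0.04 | 1 | 0.491 | 6.39 | 0.285 |
| 0.4 | 1 | 0.836 | 1.46 | 0.070 |
| 0.8 | 0.584 | 0.962 | 1.08 | 0.015 |
| 0.9 | 0.277 | 0.982 | 1.04 | 0.007 |

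*Table 1: The polynomial exponent, the two tail thresholds, and the minimax exponent at tail probability $1/k$.*

The multiple asset examples of BDM have $\tau/T=0.4$. The exponent $\gamma$ falls below the value $2/3$ of standard nested simulation at $\tau/T\approx0.775$. These are asymptotic exponents. The basis has $\binom{p+Q}{Q}$ elements, so the factors $k^{o(1)}$ can be large when there are many assets.

## 6. Conclusion

Whether a growing basis removes the floor depends on the basis and on the horizon. Price polynomials fail for every bounded nonconstant loss. Least squares on risk factor polynomials keeps the Monte Carlo exponent for all payoffs in our class exactly when $\tau/T\le\varrho_*$. Damped polynomials keep it at every horizon, and are minimax in exponent throughout the estimable tail. Theorems 3 and 4 do not cover importance-sampled scenarios or sequential allocation of inner samples.

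## A. Proofs

Positive constants $C,c$ may depend on the fixed parameters and may change from line to line. Write $\|F\|_{(n)}^2=n^{-1}\sum_iF(\omega^{(i)})^2$.

Let $\bar P$ be the least squares fit to the exact values $L(\omega^{(i)})$. For ordinary least squares on a space of dimension $d$, we have $\bar P=\mathbb E[\hat P\mid\vec\omega]$. Since the fit is an orthogonal projection of rank at most $d$,
$$\mathbb E\big[\|\hat P-\bar P\|_{(n)}^2\,\big|\,\vec\omega\big]\le\frac dn\max_iv(\omega^{(i)}),\qquad v(x):=\operatorname{Var}g(ax+\zeta)\le Ce^{C|x|}.\tag{2}$$

For a parameter $\nu\to\infty$, let $g^\circ=g\,\mathbb 1\{|z|\le\nu^{3/4}\}$ and $L^\circ=L_{g^\circ}$. Assumption A gives
$$\sup|g^\circ|+\int|g^\circ|+\int|g^\circ|^2\le e^{o(\nu)}.$$
By Gaussian tail bounds, both $\|L-L^\circ\|_2$ and $\sup_{|x|\le2\sqrt\nu}|L-L^\circ|$ are at most $e^{-c\nu^{3/2}}$ for large $\nu$. These truncation errors are negligible below.

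### A.1. Polynomials in the Prices

Letting the threshold tend to $-\infty$ gives $|\mathbb EP-\mathbb EL|\le\Delta(P)$. So if $\Delta(P_i)\to0$, then $\|P_i\|_1=2\mathbb EP_i^+-\mathbb EP_i$ is bounded. Moreover $P_i\to L$ in distribution. Indeed, the excess loss curves are convex, so their derivatives converge wherever the limit is differentiable.

**Proof of Theorem 1.** Let $X\sim N(0,\Sigma)$ be the centered log-prices, and write $P=\sum_{j\in\mathbb N^Q}c_je^{j\cdot X}$. For $\xi\in\mathbb R^Q$, the Gaussian moment generating function gives
$$\sum_jc_je^{j^\top\Sigma j/2}e^{ij\cdot\xi}=e^{\xi^\top\Sigma^{-1}\xi/2}\,\mathbb E\big[Pe^{i\xi^\top\Sigma^{-1}X}\big].$$
Taking Fourier coefficients on $[-\pi,\pi]^Q$, we get
$$|c_j|\le Ce^{-j^\top\Sigma j/2}\|P\|_1,$$
with $C$ independent of the degree.

Suppose that $\Delta(P_i)\to0$. Along a subsequence all coefficients converge. By the last bound, the polynomials $\sum c_jy^j$ then converge pointwise on $\mathbb C^Q$ to an entire function with
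$$|P_\infty(y)|\le C\exp\{C\ln^2(2+|y|)\}.$$
The variable $P_\infty(e^{X_1},\dots,e^{X_Q})$ has the law of $L$. By continuity, $P_\infty$ is bounded on the positive orthant.

By the Phragmén–Lindelöf theorem, an entire function of one variable that has order less than $1/2$ and is bounded on a ray is constant. Applying this to each variable shows that $P_\infty$ is constant on the orthant. This contradicts the assumption on $L$. ∎

### A.2. Four Lemmas

The first lemma will show that a near-best approximation cannot be much better on part of the sampled region, and that it must grow outside that region.

**Lemma 1.** *Fix $r>1$, and consider a sequence of problems with $\nu\to\infty$. Let $H$ and $U$ be holomorphic on $1\le|w|<\infty$, with $U$ bounded at infinity, and put $V=H-U$. Let $\mu$ be continuous near $r$, with $\mu(r)=0$. Suppose that for each fixed $\rho$ near $r$,*
$$\max_{|w|=\rho}|H|\le e^{\nu(\mu(\rho)+o(1))}.\tag{3}$$

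*(a) Both $|V|$ on $1\le|w|\le r$ and $|U|$ on $|w|\ge r$ are at most $e^{o(\nu)}(1+\max_{|w|=1}|V|)$. The factor $e^{o(\nu)}$ depends only on the bound (3).*

*(b) Suppose also that (3) is an equality, that $\mu'(r)=0$, that $\mu(\rho)>0$ for $\rho\ne r$, and that $\max_{|w|=1}|V|\le e^{o(\nu)}$. Then, for every fixed arc $I$ of the unit circle and every fixed compact interval $\mathcal J\subset(r,\infty)$, both of positive length,*
$$\sup_I|V|\ge e^{-o(\nu)},\qquad\int_{\mathcal J}|U|\,dw\ge e^{-o(\nu)}.$$

**Proof.** Subscripts denote Laurent coefficients. We have $H_j=V_j$ for $j\ge1$.

(a) On $|w|=r$, the terms of $V$ with $j\le0$ sum to at most $C\max_{|w|=1}|V|$. By Cauchy's estimate, the other terms sum to at most $C_\rho e^{\nu(\mu(\rho)+o(1))}$ for each fixed $\rho>r$ near $r$. Letting $\rho\downarrow r$ bounds $V$, and hence $U$, on $|w|=r$. The maximum principle completes the proof.

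(b) We first show that, for any $c>0$, neither of the following can hold along a subsequence:

(i) $|H_j|\le e^{-c\nu}$ for all $j\ge1$;

(ii) $|H_j|\le e^{o(\nu)}$ uniformly for $-c\nu\le j\le0$.

Use the upper sign for (i) and the lower sign for (ii). Put $\rho=re^{\pm\sigma}\in(1,2r)$ with $\sigma>0$ small. We bound $|H_j|\rho^j$ in three ranges.

* For $\pm j\le0$, Cauchy's estimate at radius $r$ gives $e^{o(\nu)}e^{-\sigma|j|}$.
* For $0<\pm j\le c'\nu$, the hypothesis gives $e^{o(\nu)}$. Here $c'=c/\ln(2r)$ in case (i), and $c'=c$ in case (ii).
* For $\pm j>c'\nu$, Cauchy's estimate at radius $re^{\pm2\sigma}$ gives $e^{\nu(\mu(re^{\pm2\sigma})+o(1))}e^{-\sigma|j|}$.

Since $\mu'(r)=0$, we can fix $\sigma$ with $\mu(re^{\pm2\sigma})<c'\sigma$. Summing gives $\max_{|w|=\rho}|H|\le e^{o(\nu)}$. This contradicts $\mu(\rho)>0$.

We now use the two-constants theorem. If a holomorphic function is bounded by $M$ on a domain, and by $M'\le M$ on a boundary set of harmonic measure $h$ seen from $w$, then its modulus at $w$ is at most $M'^hM^{1-h}$.

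Suppose that $\sup_I|V|\le e^{-c\nu}$ along a subsequence. By (a) and the two-constants theorem on the annulus, $|V|\le e^{-c_1\nu}$ on $|w|=\sqrt r$. Cauchy's estimate gives (i), which is impossible.

Suppose that $\max_{\mathcal J}|U|\le e^{-c\nu}$ along a subsequence. Apply the theorem on $(\{|w|>r\}\cup\{\infty\})\setminus\mathcal J$. It gives $|U|\le e^{-c_1\nu}$ on a large fixed circle. Hence $|U_j|\le1$ for $-c_2\nu\le j\le0$. Since $|V_j|\le e^{o(\nu)}$, this gives (ii), which is impossible.

Thus $\max_{\mathcal J}|U|\ge e^{-o(\nu)}$. By (a) and Cauchy's estimate, $|U'|\le e^{o(\nu)}$ on $\mathcal J$, and the integral bound follows. ∎

Suppose now that $2p/\nu\to t\in[1,\infty)$. Define
$$R=\sqrt{2\nu},\qquad\varepsilon=e^{\nu B(t)},\qquad r=e^{\sigma_t/2},\qquad[F]_\nu=\sup_{|x|\le R}|F(x)|e^{-|x|^2/4},$$
$$z(w)=\tfrac R2(w+w^{-1}),\qquad W(w)=w^p\exp\{\tfrac\nu4(1+w^{-2})\}.$$
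Direct substitution gives $|W|=e^{z^2/4}$ on $|w|=1$, and
$$\max_{|w|=e^{\sigma/2}}\frac{e^{a^2(\operatorname{Im}z)^2/2}}{|W|}=e^{\nu(B(t,\sigma)+o(1))}\qquad(\sigma>0),\tag{4}$$
$$|W|e^{-z^2/2}=\exp\Big\{\frac\nu4\Big(\frac{2p}\nu\ln s-s-1\Big)\Big\}\qquad(w=\pm\sqrt s,\ s\ge1).\tag{5}$$
The maximum in (4) is attained on the imaginary axis. The maximum of (5) is $e^{\nu(A(t)+o(1))}$, attained at $s=t+o(1)$.

Call an entire function $h$ *admissible* if $|h(z)|\le e^{a^2(\operatorname{Im}z)^2/2}$. For such $h$ and a polynomial $P$ of degree at most $p$, set
$$H=\frac{h(z(w))}{\varepsilon W(w)},\qquad U=\frac{P(z(w))}{\varepsilon W(w)}.\tag{6}$$
Then (3) holds with $\mu(e^{\sigma/2})=B(t,\sigma)-B(t)$, and $\max_{|w|=1}|V|=[h-P]_\nu/\varepsilon$.

If $|g|\le1$, the formula $L(x)=\int g(y)\varphi(y-ax)\,dy$ shows that the restriction of $L$ to any line through the origin is admissible. For the digital option, $L(x)=N(ax)$ and (3) is an equality. This follows from
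$$|N(iy)|\ge(2\pi)^{-1/2}\int_0^ye^{u^2/2}\,du\ge ce^{y^2/2}/y\qquad(y\ge1).$$

**Lemma 2.** *There are $p+1$ nodes in $[-R,R]$ such that the Lagrange interpolant $\mathcal Ih$ satisfies $[h-\mathcal Ih]_\nu\le\varepsilon e^{o(\nu)}$, uniformly over admissible $h$.*

**Proof.** For $l=0,\dots,p$, let $\vartheta_l$ be the $(l+\frac12)/(p+1)$ quantile of the density $(t-\cos2\vartheta)/(\pi t)$ on $[0,\pi]$. Take the nodes $R\cos\vartheta_l$, and put
$$\Pi(z)=e^{\nu/4}\prod_l\frac{2(z-R\cos\vartheta_l)}R.$$
At $z=z(w)$, each factor equals $w(1-e^{i\vartheta_l}/w)(1-e^{-i\vartheta_l}/w)$. For $|w|>1$, expanding the logarithm shows that the mean of its log-modulus under this density is $\ln|w|+\operatorname{Re}(w^{-2})/(2t)$. Hence $|\Pi(z(w))|=e^{o(\nu)}|W(w)|$ uniformly on every fixed circle $|w|=\rho>1$.

For $|w|=1$, the inequality $|1-e^{i\vartheta}|\le|\rho-e^{i\vartheta}|$ gives $|\Pi(z(w))|\le\rho^{p+1}|\Pi(z(\rho w))|$. Letting $\rho\downarrow1$ gives $[\Pi]_\nu\le e^{o(\nu)}$. The claim now follows from (4) and Hermite's formula
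$$h(x)-\mathcal Ih(x)=\frac1{2\pi i}\oint\frac{\Pi(x)h(z)}{\Pi(z)(z-x)}\,dz,\tag{7}$$
with the contour $z(\{|w|=r\})$. ∎

**Lemma 3.** *Let $\nu\to\infty$, $p=O(\nu)$ and $\ln n\ge\nu+\sqrt\nu$. With probability tending to one, $[G]_\nu\le\nu^C\|G\|_{(n)}$ for all polynomials $G$ on $\mathbb R^Q$ of degree at most $p$.*

**Proof.** A Taylor polynomial $S$ of $e^{-|x|^2/4}$, of degree $O(\nu)$, is within a factor two of that function on the ball $|x|\le R$. Kellogg's (1928) inequality bounds the gradient of a polynomial of degree $D$ on this ball by $D^2/R$ times its maximum modulus. So, for a fixed grid of mesh $c\nu^{-2}$, the function $|GS|$ is at least half its maximum on some grid cube inside the ball. On that cube, $G^2\ge c[G]_\nu^2e^{|x|^2/2}$.

There are at most $\nu^C$ such cubes, and each has expected scenario count at least $\nu^{-C}e^{\sqrt\nu}$. By Chebyshev's inequality and a union bound, with probability tending to one every count is at least half its mean. Since $\varphi$ varies by a bounded factor on each cube, the selected cube contributes at least $c\nu^{-2Q}[G]_\nu^2$ to $\|G\|_{(n)}^2$. ∎

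**Lemma 4.** *Let $\nu\to\infty$ and $2p/\nu\to t\in[1,\infty)$. Suppose that either*

*(i) Assumption A holds and $\nu=\ln n-\sqrt{\ln n}$; or*

*(ii) $g$ is the digital payoff and $\nu=2p\le\ln n-\sqrt{\ln n}$.*

*Then the polynomial fits satisfy, with probability tending to one,*
$$[L-\bar P]_\nu\le\varepsilon e^{o(\nu)},\qquad\mathbb E\big[[\hat P-\bar P]_\nu^2\,\big|\,\vec\omega\big]\le e^{-\nu+o(\nu)}.$$

**Proof.** Put $\nu'=\ln n+\sqrt{\ln n}$. With probability tending to one, all scenarios lie in $|x|\le\sqrt{2\nu'}$. Then $\max_iv(\omega^{(i)})\le e^{o(\nu)}$ in case (i), while $v\le1$ in case (ii). The second bound follows from (2) and Lemma 3.

For every polynomial $P^\circ$ of degree at most $p$, we have $\|\bar P-P^\circ\|_{(n)}\le\|L-P^\circ\|_{(n)}$. By Lemma 3, it suffices to find $P^\circ$ such that, with probability tending to one,
$$[L-P^\circ]_\nu+\|L-P^\circ\|_{(n)}\le\varepsilon e^{o(\nu)}.$$

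In case (i), Fourier inversion gives
$$L^\circ(x)=(2\pi)^{-Q}\int\widehat{g^\circ}(\xi)\,h_\xi(x\cdot\xi/|\xi|)\,d\xi,\qquad h_\xi(u)=e^{-|\xi|^2/2+ia|\xi|u}.$$
Each $h_\xi$ is admissible, and $|\widehat{g^\circ}|\le e^{o(\nu)}$. Discard the negligible part $|\xi|>\nu$. Replace each remaining $h_\xi$ by its interpolant from Lemma 2, with $\nu'$ in place of $\nu$, and take the real part. The resulting polynomial satisfies $[L-P^\circ]_{\nu'}\le\varepsilon e^{o(\nu)}$. The empirical bound follows from Markov's inequality, because $\mathbb E[e^{|\omega|^2/2};|\omega|^2\le2\nu']\le C\nu^{Q/2}$.

In case (ii), $t=1$ and $e^{\sigma_1}=T/\tau$, so $\varepsilon=(\tau/T)^{p/2}$. The function $L$ is the Ornstein–Uhlenbeck transform, with correlation $\sqrt{\tau/T}$, of a function bounded by one. Its $j$th coefficient in the orthonormal Hermite polynomials is therefore at most $(\tau/T)^{j/2}$ in modulus. By Cramér's inequality, all these polynomials are bounded by $Ce^{x^2/4}$. The truncated expansion $P^\circ$ thus has $[L-P^\circ]_\nu+\|L-P^\circ\|_2\le C\varepsilon$, and Markov's inequality applies again. ∎

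### A.3. Polynomials in the Risk Factors

**Proof of Theorem 2.** Take $\nu=\ln k-\sqrt{\ln k}$, so that $t=t_*$. Put $M=[L^\circ-\hat P]_\nu$. By Lemma 4, with probability tending to one,
$$\mathbb E[(\varepsilon+M)^2\mid\vec\omega]\le k^{-\gamma+o(1)}.$$

On each line through the origin, $L^\circ$ is $e^{o(\nu)}$ times an admissible function. For $|x|=z(w)$ with $w\ge1$, Lemma 1(a) gives
$$|L^\circ(x)-\hat P(x)|\le|L^\circ(x)|+e^{o(\nu)}(\varepsilon+M)W(w).$$
By (5) and $A(t_*)=0$, the integral of $W\varphi$ over $|x|\ge R$ is at most $e^{o(\nu)}$. The integral of $|L^\circ|\varphi$ over that region is at most $k^{-1+o(1)}$. The ball $|x|\le R$ contributes at most $CM$. Therefore
$$\|\hat P-L\|_1\le k^{o(1)}(\varepsilon+M+k^{-1}),$$
and the theorem follows. ∎

**Proof of Theorem 3.** By hypothesis, $B(t_*)=-\gamma/2>-1/2$. Since $t_*>3.5$, taking $s=2$ in (1) gives $a^2>1.8$.

Define the convex functional
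$$J(P)=\mathbb E\operatorname{dist}(P(\omega),[0,1])=\mathbb E(P-1)^++\mathbb EP^+-\mathbb EP.$$
As $J(L)=0$, we have $J(P)\le3\Delta(P)$. Jensen's inequality gives
$$\mathbb E[\Delta(\hat P)\mid\vec\omega]\ge J(\bar P)/3.\tag{8}$$

It suffices to prove the claim along a further subsequence of any given subsequence. We may therefore assume that $p$ is bounded or tends to infinity. In the latter case, put $\nu=\min\{2p,\ln n-\sqrt{\ln n}\}\le\ln k$. We may assume that the same term always attains the minimum, and that $2p/\nu\to t\in[1,\infty]$. Lemma 1 applies to every sequence that satisfies its hypotheses, so its conclusions below are uniform over the outcomes in the stated events.

*Case 1: $p$ is bounded.* Suppose that polynomials of bounded degree had $\Delta(P_i)\to0$. By the opening paragraph of Section A.1, a subsequence would converge to a polynomial with the law of $L$. That polynomial would be bounded and nonconstant, which is impossible. So $\Delta(\hat P)$ is bounded away from zero.

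*Case 2: $1\le t\le t_*$.* Here $\varepsilon\ge e^{-\nu\gamma/2}\ge e^{-\nu/2}$. On the event of Lemma 4, Markov's inequality shows that $F=L-\hat P$ satisfies
$$[F]_\nu\le\varepsilon e^{o(\nu)}\tag{9}$$
with conditional probability at least $1/2$. We show that (9) implies $\Delta(\hat P)\ge\varepsilon e^{-o(\nu)}$, which is at least $k^{-\gamma/2-o(1)}$.

Suppose instead that $\Delta(\hat P)\le\varepsilon e^{-c\nu}$ along a subsequence. Define $\lambda\in(0,1/2)$ by $a^2\lambda^2=|B(t)|/4$. For $x_1<x_2$ in $[-\lambda R,\lambda R+1]$, put
$$f(y)=(y-L(x_1))^+-(y-L(x_2))^+\in[0,1].$$
Since $L$ is increasing,
$$\big|f(L)-f(\hat P)-F\,\mathbb 1_{(x_1,x_2]}\big|\le|F|\sum_{i=1}^2\mathbb 1\{|L-L(x_i)|\le|F|\}.$$

We integrate this against $\varphi$. On $|x|>R$ the left side is at most one, so this region contributes at most $2e^{-\nu}$. For the $i$th term on the right, the region $|x-x_i|\le\sqrt\varepsilon$ contributes at most $2\sqrt\varepsilon\,[F]_\nu$. Elsewhere, $L'(x)=a\varphi(ax)$ and monotonicity give
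$$|L(x)-L(x_i)|\ge\sqrt\varepsilon\,e^{-\nu(a^2\lambda^2+o(1))}.$$
There we bound the indicator by $|F|/|L-L(x_i)|$ and use $\int_{-R}^RF^2\varphi\le2R[F]_\nu^2$. Altogether, for some $c_1>0$,
$$\Big|\int_{x_1}^{x_2}F\varphi\Big|\le2\Delta(\hat P)+2e^{-\nu}+\varepsilon^{3/2}e^{\nu(a^2\lambda^2+o(1))}\le\varepsilon e^{-c_1\nu}.\tag{10}$$

Next consider a complex point within distance one of $[-\lambda R,\lambda R+1]$. It equals $z(w)$ with $1\le|w|\le1+O(1/R)$, and $|W(w)\varphi(z)|\le e^{O(\sqrt\nu)}$ there. By Lemma 1(a) and Cauchy's estimate, $|(F\varphi)'|\le\varepsilon e^{o(\nu)}$ on the interval. Taking $x_2=x_1+e^{-c_1\nu/2}$ in (10) now gives
$$|F\varphi|\le\varepsilon e^{-c_1\nu/3}\qquad\text{on }|x|\le\lambda R.$$
For small fixed $\lambda'>0$, it follows that $|F|e^{-x^2/4}\le\varepsilon e^{-c_1\nu/6}$ on $|x|\le\lambda'R$. So $V$ is exponentially small on a fixed arc, contrary to Lemma 1(b).

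*Case 3: $t_*<t<\infty$.* For every $u\ge t_*$,
$$4\,\partial_\sigma B(u,\ln u)=a^2(u-1/u)-u-1/u>0.$$
Thus $\sigma_u<\ln u$. This gives $r<\sqrt t$. It also gives $(A+B)'(u)=(\ln u-\sigma_u)/4>0$, so that $A(t)+B(t)>-\gamma/2$.

By Lemma 4, Lemma 1(b) applies to (6) with $h=L$ and $P=\bar P$. Take a short interval $\mathcal J$ around $\sqrt t$. By (5), $\varepsilon W\varphi(z)\ge e^{\nu(c-\gamma/2)}$ on $\mathcal J$. Hence
$$J(\bar P)\ge\int_{z(\mathcal J)}(|\bar P|-1)\varphi\ge e^{\nu(c-\gamma/2-o(1))}-e^{-\nu}\ge k^{-\gamma/2}$$
for large $k$. Now apply (8).

*Case 4: $t=\infty$.* Here $p/\ln n\to\infty$. With probability tending to one, all scenarios lie in $|x|\le2\sqrt{\ln n}=o(\sqrt p)$.

The residual $F=L-\bar P$ has at least $p+1$ distinct zeros in the convex hull of the scenarios. If it had fewer, a polynomial $G$ of degree at most $p$, vanishing exactly at its sign changes, would satisfy $GF\ge0$ there. The normal equation $\sum_i(GF)(\omega^{(i)})=0$ would then make all $n>p$ scenarios zeros of $F$, a contradiction. So $\bar P$ interpolates $L$ at $p+1$ nodes of size $o(\sqrt p)$.

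Apply Lemma 1 with $p$ in place of $\nu$, with $r=2$, and with
$$z=\frac{\sqrt p\,w}{2a},\qquad H=\frac{L(z)}{e^{p/2}(w/2)^p},\qquad U=\frac{\bar P(z)}{e^{p/2}(w/2)^p}.$$
Equality holds in (3) with $\mu(\rho)=\rho^2/8-1/2-\ln(\rho/2)$. Formula (7), for these nodes and the contour $|w|=2$, gives $|F|\le2^{-p}e^{p/2+o(p)}$ on $|w|=1$. Thus part (b) of the lemma applies.

At $w=2a>2$ we have $e^{p/2}(w/2)^pe^{-z^2/2}=a^p$. Taking $\mathcal J$ to be a short interval around $2a$ gives $J(\bar P)\ge e^{cp}-1$. Again (8) proves the claim. ∎

### A.4. Arbitrary Estimators

Let $\psi_j$, $j\in\mathbb N^Q$, be the orthonormal Hermite functions in $L^2(\mathbb R^Q,dx)$. They are uniformly bounded, by Cramér's inequality. Write $|j|$ for the total degree. For $r>0$, Mehler's formula reads
$$\sum_je^{-r|j|}\psi_j(x)\psi_j(y)=C_r\exp\Big\{-\frac{(|x|^2+|y|^2)\cosh r-2x\cdot y}{2\sinh r}\Big\}.\tag{11}$$
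Put $b_1^2=\frac12\coth\theta$ and $b_2^2=\tanh\theta$, and define
$$e_j(x)=b_1^{Q/2}\psi_j(b_1x)/\sqrt{\varphi(x)},\qquad u_j(z)=b_2^{Q/2}\psi_j(b_2z).$$
The $e_j$ are orthonormal under the scenario law, and those with $|j|\le p$ span the damped polynomials. The $u_j$ are orthonormal under Lebesgue measure.

Since $a^2=1/(2\sinh^2\theta)$, formula (11) with $r=\theta$ gives $\varphi(z-ax)=c_0\sum_je^{-\theta|j|}e_j(x)u_j(z)$ for a constant $c_0>0$. So, for square-integrable $g$,
$$L_g=c_0\sum_je^{-\theta|j|}\Big(\int gu_j\Big)e_j.\tag{12}$$
Taking $r=2s$ and $x=y$ in (11) gives
$$\sum_je^{-2s|j|}e_j(x)^2=C_se^{\kappa(s)|x|^2/2},\qquad\kappa(s)=1-\frac{\tanh s}{\tanh\theta}.\tag{13}$$

**Proof of the upper bounds in Theorem 4.** Take $\nu=\ln k$.

*The Gram matrix.* Strict concavity of $\tanh$ gives $\kappa:=\kappa(\theta/2)<1/2$. Choose $\beta'<1$ with $\beta'(1-\kappa)>1/2$. By (13),
$$K(x):=\sum_{|j|\le p}e_j(x)^2\le Ck^{1/2}e^{\kappa|x|^2/2}.$$
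Thus $K\le Ck^{\beta'}$ on the ball $|x|^2\le2\beta'\ln k$, and the integral of $K\varphi$ outside this ball tends to zero. The part of the Gram matrix that comes from scenarios in the ball therefore has mean at least $(1-o(1))I$.

We use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $M$, whose mean has least eigenvalue $\mu$. The least eigenvalue of the sum is below $(1-\delta)\mu$ with probability at most $de^{-\delta^2\mu/(2M)}$. Hence the safeguard is triggered with probability at most $d\exp(-ck^{1-\beta'})$. That event contributes negligibly, since $\|L\|_2\le C$ and $|\mathrm{ES}_{k^{-\beta}}(L)|\le Ck^\beta$. In the next two steps, expectations are restricted to its complement.

*The coefficients.* Let $P^\circ$ be the part of the expansion (12) of $L^\circ$ with $|j|\le p$. For $F=\sum F_je_j$, put $\|F\|_{[s]}^2=\sum e^{2s|j|}F_j^2$. For $0\le s\le\theta$, (12) gives
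$$\|L^\circ-P^\circ\|_{[s]}^2\le k^{-1+s/\theta+o(1)}.$$
All moments of $v(\omega)$ are bounded, so $\mathbb E\max_iv(\omega^{(i)})\le k^{o(1)}$. By the Gram bound and (2),
$$\mathbb E\|\hat P-P^\circ\|_2^2\le2\|L-P^\circ\|_2^2+k^{-1+o(1)}\le k^{-1+o(1)}.$$
Since $\|\hat P-P^\circ\|_{[s]}^2\le e^{2sp}\|\hat P-P^\circ\|_2^2$, we obtain
$$\mathbb E\|\hat P-L^\circ\|_{[s]}^2\le k^{-1+s/\theta+o(1)}.\tag{14}$$
The case $s=0$ is the stated $L^2$ bound.

*The tail.* For $s>0$, (13) and the Cauchy–Schwarz inequality give $|F(x)|\le C\|F\|_{[s]}e^{\kappa(s)|x|^2/4}$. So $\|F\|_\ell\le C\|F\|_{[s]}$ whenever $1/\ell>\kappa(s)/2$. By subadditivity and Hölder's inequality,
$$|\mathrm{ES}_q(P)-\mathrm{ES}_q(P')|\le q^{-1/\ell}\|P-P'\|_\ell.$$
Together with (14), this bounds the MSE by $k^{-1+s/\theta+\beta\kappa(s)+o(1)}$. For $\beta\le\beta_0$, let $s\downarrow0$. Otherwise choose $s$ with $\beta=\beta_0\cosh^2s$. In both cases the exponent is $-\mathcal E(\beta)$. ∎

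The lower bounds use payoffs that depend on one coordinate, so we now take $Q=1$. The next lemma is Le Cam's two-point method, applied to payoffs whose cashflows reveal only a coin toss.

**Lemma 5.** *Let $g_0,g_1$ be sequences of payoffs bounded by one, with losses $L_0,L_1$. Suppose that $|L_0|\le1-c$ and $k\|L_1-L_0\|_2^2\to0$. Then*
$$\mathcal R_k(\beta)\ge(\tfrac14-o(1))\big(\mathrm{ES}_{k^{-\beta}}(L_1)-\mathrm{ES}_{k^{-\beta}}(L_0)\big)^2.$$

**Proof.** Partition $\mathbb R$ into intervals of length $h$. Replace each $g_i$ by a $\pm1$-valued function with the same integral on every interval. This changes $L_i$, and hence its expected shortfall, by at most $2h\int|\varphi'|$. We take $h$ so small that these changes are negligible.

The cashflows are now $\pm1$-valued, with conditional mean $L_i(\omega)$. For any $mn\le k$, the Kullback–Leibler divergence between the two data laws is at most
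$$k\,\mathbb E\frac{(L_1-L_0)^2}{1-L_0^2}\to0.$$
So their total variation distance $\mathrm{TV}$ tends to zero. If two targets differ by $D$, the two squared errors of any estimate sum to at least $D^2/2$. The larger MSE is therefore at least $(1-\mathrm{TV})D^2/4$. ∎

**Proof of the lower bounds in Theorem 4.** For $0<\beta'<\beta$, put $x_0=\sqrt{2\beta'\ln k}$ and $I=[x_0,x_0+1]$. For large $k$ we have $\mathbb P(\omega\in I)\ge k^{-\beta}$. Thus every loss $L_1$ satisfies
$$\mathrm{ES}_{k^{-\beta}}(L_1)\ge\min_IL_1.\tag{15}$$

*Part (a).* Fix $0<\lambda<\min\{1/(2\theta),\frac12\beta'\coth\theta\}$, and let $j=\lfloor\lambda\ln k\rfloor$. Take
$$g_0=0,\qquad g_1=c_0^{-1}(k\ln k)^{-1/2}e^{\theta j}u_j.$$
Then $\sup|g_1|\to0$. By (12), $L_1=(k\ln k)^{-1/2}e_j$, so Lemma 5 applies.

The Plancherel–Rotach formula (Szegő, 1975, Theorem 8.22.9) gives
$$\psi_j(\sqrt{2j+1}\cosh s)=\exp\{-\tfrac j2(\sinh2s-2s)+O(\ln j)\},$$
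uniformly for $s$ in compact subsets of $(0,\infty)$. Define $s>0$ by $\cosh^2s=\beta'\coth\theta/(2\lambda)$. Then $L_1$ is positive on $I$, and
$$\min_IL_1^2=k^{-1+\beta'-\lambda(\sinh2s-2s)+o(1)}.$$
Let $\lambda$ increase to its upper limit, and then let $\beta'\uparrow\beta$. The exponent tends to $-\mathcal E(\beta)$. Lemma 5 and (15) give the claim.

*Part (b).* Choose $\beta'\in(\beta_1,\beta)$ and $\lambda>1/(2\theta)$ with $\lambda\sinh2\theta<\beta'$. Let $p=\lfloor\lambda\ln k\rfloor$. Let $\chi$ be the indicator of $\{|z-ax_0|\le(\ln k)^{1/4}\}$, and let $\chi_p$ be its orthogonal projection onto $u_0,\dots,u_p$.

On the support of $\chi$, we have $b_2^2z^2=(2\beta'/\sinh2\theta+o(1))\ln k$. There, (11) gives
$$\sum_{j\le p}u_j(z)^2\le C_se^{2sp}e^{-b_2^2z^2\tanh s}=k^{2s\lambda-2\beta'\tanh s/\sinh2\theta+o(1)}.$$
The exponent is negative for small fixed $s>0$. So all $p+1$ coefficients of $\chi_p$ are at most $k^{-c}$, and $\sup|\chi_p|\to0$.

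Fix $\delta\in(0,1)$, and take
$$g_0=-(1-\delta),\qquad g_1=g_0+2(1-\delta)(\chi-\chi_p).$$
Both payoffs are bounded by one for large $k$. By (12),
$$\|L_1-L_0\|_2^2\le Ce^{-2\theta p}\int\chi^2=o(1/k).$$
Also $L_1\to1-\delta$ uniformly on $I$, while $L_0\equiv-(1-\delta)$. Lemma 5 and (15) give $\liminf_k\mathcal R_k(\beta)\ge(1-\delta)^2$. Letting $\delta\downarrow0$ completes the proof. ∎
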